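\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DontPrintSemicolon
\allowdisplaybreaks

\title{The Golden Ratio Proximal ADMM with Indefinite Proximal Terms:\\
Exact Step-Size Bounds and Last-Iterate Rates without Operator Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the golden ratio proximal ADMM for minimizing $g(x)+f(w)$ subject to $Ax+Bw=b$, where $g$ and $f$ are convex. Soe and Vetrivel proved its convergence with step-sizes that do not use $\|A\|$, for a positive definite proximal matrix $T$ and a convex combination parameter $\psi<1+\sqrt3$. They asked whether these two restrictions can be relaxed. We remove both. Let $\tau$ and $\sigma$ be the primal and dual step-sizes, and suppose only that $T+\theta\sigma B^\top B\succ0$. For every $\psi>1$ and every $\theta\in[\theta_0,1/4]$, where $\theta_0\approx0.0858$, the exact convergence threshold for $\tau\sigma\|A\|^2$ is
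\[
\min\Big\{\frac{4\psi}{\psi+1},\ \frac{\psi}{\theta(\psi-1)^2}\Big\}.
\]
For $\theta>1/4$ no step-size is safe, and for each $\theta<1/12$ the formula fails at some $\psi$. For $\theta\in(\theta_0,1/4]$, the same threshold is achieved by a rule that uses neither $\|A\|$ nor $\|B\|$ and does not backtrack. The iterates converge, their averages have an $\mathcal O(1/N)$ rate, and the KKT residual of the last iterate is $o(1/\sqrt N)$. We also show that the unmodified algorithms of Soe and Vetrivel converge for every $\psi>1$, with larger step-size constants.
\end{abstract}

\section{Introduction}
This paper is concerned with the two-block convex program
\begin{equation}\label{eq:model}
\min_{x\in\R^q,\,w\in\R^p}\ \Phi(x,w):=g(x)+f(w)\quad\text{subject to}\quad Ax+Bw=b .
\end{equation}
The data are matrices $A\in\R^{m\times q}$ and $B\in\R^{m\times p}$, a vector $b\in\R^m$, and proper closed convex functions $g$ and $f$. No smoothness, strong convexity or rank condition is imposed. Sparse regression and total variation imaging are typical instances; see \cite{Boyd,SV}.

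\section{Preliminaries and assumptions}
For a symmetric matrix $M$ we write $\ip{u}{v}_M:=u^\top Mv$ and $\|v\|_M^2:=\ip{v}{v}_M$, even when $M$ is indefinite. For any sequence, $\Delta v_k:=v_k-v_{k-1}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the problem and on the run of the algorithm, but never on iteration indices. The Lagrangian and the augmented Lagrangian of \eqref{eq:model} are
\[
\LL(x,w,y):=\Phi(x,w)+\ip{y}{Ax+Bw-b},\qquad
\LL_\sigma(x,w,y):=\LL(x,w,y)+\frac\sigma2\|Ax+Bw-b\|^2,
\]
and $\Phi^\star$ is the optimal value. The following assumption is in force everywhere. It is implied by \cite[Assumption 2.1]{SV}.

\begin{assumption}\label{ass}
The function $\LL$ has a saddle point. That is, there is $(x^\star,w^\star,y^\star)$ with
$-A^\top y^\star\in\partial g(x^\star)$, $-B^\top y^\star\in\partial f(w^\star)$ and $Ax^\star+Bw^\star=b$.
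\end{assumption}

For $\psi>1$ and $\theta\ge0$, put $\rho:=1/\psi$ and
\begin{equation}\label{eq:Gamma}
\Gamma=\Gamma(\psi,\theta):=\min\Big\{\frac{4\psi}{\psi+1},\frac{\psi}{\theta(\psi-1)^2}\Big\}
=\min\Big\{\frac4{1+\rho},\frac{\rho}{\theta(1-\rho)^2}\Big\},
\end{equation}
where the second entry is $+\infty$ if $\theta=0$. To each $\theta\in(0,1/4]$ we attach the unique $\alpha\in(0,1/3]$, and the numbers $\kappa\in[0,1)$ and $\omega>0$, given by
\[
\theta=\frac{\alpha(1+\alpha)}{4(1-\alpha)^2},\qquad
\kappa:=\frac{1-3\alpha}{1+\alpha},\qquad
\omega:=\frac{(1-\alpha)^2}{1+\alpha}.
\]
They satisfy
\begin{equation}\label{eq:const}
\omega=\alpha+\kappa,\qquad 2\omega=(1-\alpha)(1+\kappa),\qquad 3\alpha+\kappa+\alpha\kappa=1,\qquad 4\theta\omega=\alpha .
\end{equation}
The two entries in \eqref{eq:Gamma} agree at $\rho=\alpha$, and the first is the smaller one when $\rho>\alpha$. Let $\alpha_0\approx0.18946$ be the real root of the increasing polynomial $\alpha^3-4\alpha^2+6\alpha-1$, and set
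\[
\theta_0:=\frac{\alpha_0(1+\alpha_0)}{4(1-\alpha_0)^2}\approx0.0858,\qquad \psi_0:=\frac1{\alpha_0}\approx5.278 .
\]
Then
\begin{equation}\label{eq:c0}
c_0:=1-(2-\alpha)\omega=\frac{\alpha^3-4\alpha^2+6\alpha-1}{1+\alpha}>0\qquad\text{for }\theta\in(\theta_0,1/4].
\end{equation}
The \emph{smoothed increments} of a sequence $(v_k)_{k\ge1}$ are
\begin{equation}\label{eq:filter}
\tilde v_k:=0\quad(k\le1),\qquad \tilde v_k:=\alpha\tilde v_{k-1}+\Delta v_k\quad(k\ge2).
\end{equation}

Four lemmas will be needed. The first collects standard facts about nonnegative sequences.

\begin{lemma}\label{lem:seq}
All sequences below are nonnegative.
\begin{enumerate}
\item[(a)] If $a_k\le\vartheta a_{k-1}+b_k$ with $\vartheta\in(0,1)$, and $(b_k)$ is summable (square summable), then so is $(a_k)$.
\item[(b)] If $\tau_k\le(1+\xi_k)\tau_{k-1}$ and $\sum\xi_k<\infty$, then $\sum|\Delta\tau_k|<\infty$.
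\item[(c)] If $\sum\delta_k<\infty$ and $d_n\le C+C\sum_{k=2}^n\delta_k(d_k+d_{k-1}+d_{k-2})$ for all large $n$, then $(d_n)$ is bounded.
\item[(d)] If $(a_k)$ is nonincreasing and summable, then $a_k=o(1/k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), sum the recursion or its consequence $a_k^2\le\vartheta a_{k-1}^2+b_k^2/(1-\vartheta)$. In (b) the sequence is bounded, so its increases are summable. Since $\tau_k\ge0$, its decreases are summable too. For (c), fix a large $j$ with $3C\sum_{k>j}\delta_k\le\frac12$. Then $\max_{i\le n}d_i\le C'+\frac12\max_{i\le n}d_i$, with $C'$ independent of $n$. For (d), use $\frac k2a_k\le\sum_{k/2\le i\le k}a_i$.
\end{proof}

The next lemma combines subgradient inequalities with geometric weights. It is an inequality of Zames--Falb type \cite{ZF}; the use of such inequalities for optimization algorithms is developed in \cite{LRP}.

\begin{lemma}\label{lem:convex}
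Let $h$ be proper and convex, and let $s_k\in\partial h(v_k)$ for $k\ge1$. There are numbers $G_k\ge0$ such that, for $k\ge2$,
\begin{align}
\ip{\Delta s_k}{\tilde v_k+\kappa\tilde v_{k-1}}&\ge\omega\Delta G_k+c_0\ip{\Delta s_k}{\Delta v_k},\label{eq:G1}\\
G_k&\le\alpha G_{k-1}+\ip{\Delta s_k}{\tilde v_k}.\label{eq:G2}
\end{align}
\end{lemma}
\begin{proof}
The points $\bar v_k:=v_k-\tilde v_k$ satisfy $\bar v_1=v_1$ and $\bar v_k=\alpha\bar v_{k-1}+(1-\alpha)v_{k-1}$, so they lie in the domain of $h$. The function $h_k(v):=h(v)-h(v_k)-\ip{s_k}{v-v_k}$ is convex and nonnegative. Put $G_k:=h_k(\bar v_k)$, $F:=h_k(v_{k-1})$ and $F':=h_k(\bar v_{k-1})$. Then
\[
F+h_{k-1}(v_k)=\ip{\Delta s_k}{\Delta v_k},\qquad
F'=G_{k-1}+F+\ip{\Delta s_k}{\tilde v_{k-1}},\qquad
G_k\le(1-\alpha)F+\alpha F' .
\]
The first relation gives $F\le\ip{\Delta s_k}{\Delta v_k}$. Inserting the second into the third then gives \eqref{eq:G2}. Since $F'\ge\alpha F'\ge G_k-(1-\alpha)F$, we also have
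\[
\ip{\Delta s_k}{\tilde v_{k-1}}\ge\Delta G_k-(2-\alpha)\ip{\Delta s_k}{\Delta v_k}.
\]
Now \eqref{eq:G1} follows from $\tilde v_k+\kappa\tilde v_{k-1}=\Delta v_k+\omega\tilde v_{k-1}$.
\end{proof}

\begin{lemma}\label{lem:quad}
Let $\ip{\cdot}{\cdot}$ be any symmetric bilinear form, and let $\|v\|^2=\ip vv$.
\begin{enumerate}
\item[(a)] Put $Z_k:=\big(\omega-\frac\kappa2(1-\alpha)^2\big)\|v_k\|^2+\frac\kappa2\|\alpha v_k-v_{k-1}\|^2$, whose first coefficient is positive. Then
\[
\ip{\Delta v_k+\kappa\Delta v_{k-1}}{v_k-\alpha v_{k-1}}
=\Delta Z_k+2\alpha\|\Delta v_k\|^2+\frac\kappa2\|\Delta v_k+\Delta v_{k-1}\|^2 .
\]
\item[(b)] Suppose that $\Delta v_k=a_k+b_k$, and put
\[
Y_k:=\omega\Big\|v_k-\frac{\kappa}{1+\kappa}a_k+\frac{\alpha}{1-\alpha}b_k\Big\|^2-\frac{1-\alpha}4\|a_k\|^2+\frac{\alpha(1+\kappa)}4\|b_k\|^2 .
\]
Then
\begin{multline*}
\ip{(1-\alpha)v_{k-1}+\alpha(a_{k-1}+b_{k-1})}{a_k+\kappa a_{k-1}}+\ip{v_k+\kappa v_{k-1}}{b_k-\alpha b_{k-1}}\\
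=\Delta Y_k+\frac\alpha2\big(\|\Delta b_k\|^2-\|\Delta a_k\|^2\big).
\end{multline*}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $Z_k=\omega\|v_k\|^2-\kappa(1-\alpha)\ip{v_k}{\Delta v_k}+\frac\kappa2\|\Delta v_k\|^2$. Substitute $v_k=v_{k-1}+\Delta v_k$ and use \eqref{eq:const}. Both sides of the identity become
\[
(1-\alpha)\ip{v_{k-1}}{\Delta v_k+\kappa\Delta v_{k-1}}+\|\Delta v_k\|^2+\kappa\ip{\Delta v_k}{\Delta v_{k-1}} .
\]
(b) Expanding the square gives
\[
Y_k=\omega\|v_k\|^2+\ip{v_k}{\alpha(1+\kappa)b_k-\kappa(1-\alpha)a_k}-\alpha\kappa\ip{a_k}{a_k+b_k}+\frac\alpha2\big(\|b_k\|^2-\|a_k\|^2\big).
\]
Substitute $v_k=v_{k-1}+a_k+b_k$ and use \eqref{eq:const}. Both sides of the identity become
\begin{multline*}
\ip{v_{k-1}}{(1-\alpha)(a_k+\kappa a_{k-1})+(1+\kappa)(b_k-\alpha b_{k-1})}+\alpha\ip{a_k}{a_{k-1}}\\
+\alpha\kappa\ip{a_{k-1}}{a_{k-1}+b_{k-1}}+\ip{a_k+b_k}{b_k}-\alpha\ip{b_k}{b_{k-1}},
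\end{multline*}
which proves the claim.
\end{proof}

The last lemma produces the constant $\Gamma$.

\begin{lemma}\label{lem:x}
Suppose that $e_k-\rho e_{k-1}=v_k-\alpha v_{k-1}$ for $k\ge2$, with $e_1=v_1=0$, in a space with any inner product. There is a linear combination $X_k$ of $\|v_k\|^2$, $\ip{v_k}{e_k}$ and $\|e_k\|^2$ such that $X_k\ge0$, $\|e_k\|^2\le C(X_k+\|v_k\|^2)$ and, for $k\ge2$,
\[
\ip{\Delta e_k}{v_k+\kappa v_{k-1}}\ge\Delta X_k+\frac{(1-\alpha)\Gamma}4\Delta\|v_k\|^2+\frac{\alpha\Gamma}2\|\Delta v_k\|^2 .
\]
The coefficients of $X_k$ and the constant $C$ depend only on $\rho$ and $\alpha$.
\end{lemma}
\begin{proof}
Let $n_1:=0$ and $n_k:=\rho n_{k-1}+\Delta v_k$. Then
$e_k=\frac{1-\alpha}{1-\rho}v_k+\frac{\alpha-\rho}{1-\rho}n_k$,
because the right side obeys the recursion for $e_k$. Let $\varsigma:=1$ if $\rho\le\alpha$ and $\varsigma:=-1$ otherwise, and put
\[
t:=\frac{|\alpha-\rho|}{1-\rho},\qquad \ell:=\frac{2(1+\varsigma\kappa)}{(1-\kappa)(1-\varsigma\rho)},\qquad \hat\Gamma:=\frac{(1+\alpha)\Gamma}4 .
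\]
If $\varsigma=1$, then $\ell=\frac{1-\alpha}{\alpha(1-\rho)}$ and $\hat\Gamma=\frac{\rho(1-\alpha)^2}{\alpha(1-\rho)^2}$. If $\varsigma=-1$, then $\ell=\frac2{1+\rho}$ and $\hat\Gamma=\frac{1+\alpha}{1+\rho}$. In both cases
\begin{equation}\label{eq:split}
e_k=\hat\Gamma v_k+t(\ell v_k+\varsigma n_k).
\end{equation}
We use the identities
\begin{align*}
\ip{\Delta v_k}{v_k+\kappa v_{k-1}}&=\tfrac{1+\kappa}2\Delta\|v_k\|^2+\tfrac{1-\kappa}2\|\Delta v_k\|^2,\\
\ip{\Delta n_k}{v_k+\kappa v_{k-1}}&=(1+\kappa)\Delta\ip{n_k}{v_k}-\ip{n_{k-1}+\kappa n_k}{\Delta v_k}.
\end{align*}
By the first one, the term $\hat\Gamma v_k$ in \eqref{eq:split} contributes exactly the two terms with $\Gamma$ in the statement. Next, $\Delta v_k=n_k-\rho n_{k-1}$ gives
\begin{align*}
\tfrac{(1-\kappa)\ell}2\|\Delta v_k\|^2-\varsigma\ip{n_{k-1}+\kappa n_k}{\Delta v_k}
&=\frac{1+\kappa\rho}{1-\varsigma\rho}\ip{n_k-\rho n_{k-1}}{n_k-\varsigma n_{k-1}}\\
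&=\frac{1+\kappa\rho}2\Big(\Delta\|n_k\|^2+\frac{1+\varsigma\rho}{1-\varsigma\rho}\|n_k-\varsigma n_{k-1}\|^2\Big).
\end{align*}
Hence the required inequality holds with
\[
X_k:=\frac t2\Big((1+\kappa)\ell\|v_k\|^2+2\varsigma(1+\kappa)\ip{n_k}{v_k}+(1+\kappa\rho)\|n_k\|^2\Big).
\]
The form in parentheses is positive definite, since $\ell(1+\kappa\rho)>1+\kappa$. For $\varsigma=1$ this follows from $\ell\ge2$, and for $\varsigma=-1$ it reads $(1-\kappa)(1-\rho)>0$. If $t>0$, then $n_k$ is a linear combination of $v_k$ and $e_k$, and the remaining claims follow from \eqref{eq:split}. If $t=0$, then $X_k=0$ and $e_k=v_k$.
\end{proof}

\section{Literature review}
Malitsky \cite{Mal} introduced the golden ratio convex combination for variational inequalities, and Chang and Yang \cite{CY} built a primal--dual algorithm (GRPDA) on it. Chen, Gu and Yang \cite{CGY} extended that algorithm to \eqref{eq:model}. With variable parameters, their golden ratio proximal ADMM starts from $(x_0,w_0,y_0)$ and $u_0=x_0$ and reads
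\begin{equation}\label{eq:grp}\tag{GrpADMM}
\left\{\begin{aligned}
u_k&=\tfrac{\psi-1}{\psi}x_{k-1}+\tfrac1\psi u_{k-1},\\
x_k&=\argmin_x\ \LL(x,w_{k-1},y_{k-1})+\tfrac1{2\tau_{k-1}}\|x-u_k\|_S^2,\\
w_k&=\argmin_w\ \LL_{\sigma_k}(x_k,w,y_{k-1})+\tfrac12\|w-w_{k-1}\|_{T_k}^2,\\
y_k&=y_{k-1}+\sigma_k(Ax_k+Bw_k-b).
\end{aligned}\right.
\end{equation}
Throughout, $S\succ0$. For constant $\tau$, $\sigma$ and $T\succ0$, convergence is proved in \cite{CGY} when $\psi\le\varphi:=(1+\sqrt5)/2$ and $\tau\sigma\|A\|^2<\psi\lambda_{\min}(S)$. GRPDA is the case $B=-I$, $b=0$, $S=I$, $T=0$. For it, Chang and Yang \cite{CY2} reached $\psi<1+\sqrt3$ and $\tau\sigma\|A\|^2<c_\psi:=\psi(2+2\psi-\psi^2)/(\psi+1)$.

The work closest to ours is that of Soe and Vetrivel \cite{SV}, which builds on \cite{STV}. They take $\sigma_k=\beta\tau_k$ and $T\succ0$, and replace $\|A\|$ by a local estimate. Write
$\Lambda_k:=\sqrt{\beta/\lambda_{\min}(S)}\,\|A\Delta x_k\|/\|\Delta x_k\|$,
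with $\Lambda_k:=0$ if $\Delta x_k=0$, and let $\mu/0:=+\infty$. In our notation their two rules are
\begin{align}
\tau_k&=\min\{\tau_{k-1},\mu/\Lambda_k\},& T_k&=T,\label{eq:SV1}\\
\tau_k&=\begin{cases}\mu_1/\Lambda_k&\text{if }\tau_{k-1}\Lambda_k>\mu,\\(1+\xi_k)\tau_{k-1}&\text{otherwise},\end{cases}& T_k&=T/\sigma_k,\label{eq:SV2}
\end{align}
where $0<\mu_1<\mu$ and $(\xi_k)$ is positive and summable. They prove convergence of \eqref{eq:SV1} for $\psi<1+\sqrt3$ and $\mu<c_\psi/2$, and of \eqref{eq:SV2} for $\psi<\varphi$ and $\mu<(\psi^{-1}+\psi^{-2})/2$. Their rates are $\mathcal O(1/N)$ for averages and $\mathcal O(1/\sqrt N)$ for the best of $N$ iterates.

Other methods that avoid both operator norms and backtracking include those of Lan and Li \cite{LanLi}, Jang et al.\ \cite{ALiA}, and Soe and Vetrivel \cite{SV2}. They can also treat smooth terms, which we do not consider. For the usual proximal ADMM, indefinite proximal terms were studied by Li, Sun and Toh \cite{LST} and, with variable metrics, by Gu and Yamashita \cite{GY}. He, Ma and Yuan \cite{HMY} showed that its linearization constant can be reduced by the factor $3/4$ and no further, which corresponds to $\theta=1/4$ below. An adaptive version with backtracking appears in \cite{Wang}. Last-iterate rates for ADMM go back to \cite{HY,DY}, and faster ones are available if Halpern anchoring is added \cite{ZLZ}. These results do not apply to \eqref{eq:grp}, whose $x$-step has no augmented term.

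Two of the open problems at the end of \cite{SV} concern a wider range of $\psi$ and indefinite proximal matrices. If $S$ has a negative eigenvalue, the $x$-subproblem has no solution already for $g=0$, so for general convex $g$ only $T$ can be indefinite. We are led to the following question.
\begin{quote}
How large can $\psi$ and the step-sizes be, and how indefinite can $T$ be, if \eqref{eq:grp} is to converge? Can these limits be reached without knowing $\|A\|$ and $\|B\|$?
\end{quote}
Our contributions are the following.
\begin{itemize}
\item In Section~\ref{sec:main} we give a rule that chooses both $\tau_k$ and an indefinite $T_k$ from the iterates. It converges for every $\psi>1$, $\theta\in(\theta_0,1/4]$ and $\mu^2<\Gamma(\psi,\theta)$ (Theorem~\ref{thm:conv}).
\item We keep the ergodic $\mathcal O(1/N)$ rate, and obtain an $o(1/\sqrt N)$ rate for the last iterate in place of the best-iterate bound (Theorems~\ref{thm:erg} and~\ref{thm:last}).
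\item The rules \eqref{eq:SV1} and \eqref{eq:SV2} themselves converge for every $\psi>1$ and $\mu^2<\Gamma(\psi,1/4)$ (Theorem~\ref{thm:SV}).
\item In Section~\ref{sec:sharp} we show that $\Gamma(\psi,\theta)$ and $1/4$ cannot be increased. The second entry of \eqref{eq:Gamma} is thus an exact trade-off between step-size and indefiniteness. The lower limit $\theta_0\approx0.0858$ cannot be replaced by any number below $1/12\approx0.0833$.
\end{itemize}

\section{Main results}\label{sec:main}
We follow \cite{SV,STV} in measuring the operators along directions generated by the iterates, but we use more directions. For a sequence $v=(v_k)$, define the test set
\[
\V_k(v):=\operatorname{span}\{\tilde v_k,\tilde v_{k-1},\tilde v_{k-2}\}\ \cup\ \{v_k-v_j:\ j\in\{1,2,4,8,\dots\},\ j\le k\}.
\]
Note that $\Delta v_k=\tilde v_k-\alpha\tilde v_{k-1}\in\V_k(v)$ for $k\ge2$.

\medskip
\begin{algorithm}[H]
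\caption{Indefinite GrpADMM without operator norms}\label{alg}
\KwIn{$S\succ0$, $R\succeq0$, $(x_0,w_0,y_0)$ and $u_0=x_0$; numbers $\tau_0,\lambda_0,\beta,\varepsilon>0$, $\psi>1$, $\theta\in(\theta_0,1/4]$ and $0<\mu<\sqrt{\Gamma(\psi,\theta)}$; a summable sequence $\xi_k\ge0$.}
\For{$k=1,2,\dots$}{
\textbf{Step 1.} Compute $u_k$ and $x_k$ by \eqref{eq:grp}.\;
\textbf{Step 2.} With $L_k:=\max\{\|Av\|/\|v\|_S:\ 0\ne v\in\V_k(x)\}$, set
\[
\tau_k=\min\Big\{(1+\xi_k)\tau_{k-1},\frac{\mu}{\sqrt\beta L_k}\Big\},\quad \sigma_k=\beta\tau_k,\quad T_k=\sigma_k(R+\lambda_{k-1}I-B^\top B).
\]
\textbf{Step 3.} Compute $w_k$ and $y_k$ by \eqref{eq:grp}.\;
\textbf{Step 4.} Set
\[
\lambda_k=\max\Big\{\lambda_{k-1},\ \varepsilon+\max_{0\ne v\in\V_k(w)}\frac{(1-\theta)\|Bv\|^2-\|v\|_R^2}{\|v\|^2}\Big\}.
\]
}
\end{algorithm}
\medskip
If a test set equals $\{0\}$, the corresponding parameter $\tau_k$ or $\lambda_k$ keeps its previous value.

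\begin{remark}
For $S=I$ and $R=0$, the two subproblems are proximal steps for $g$ and $f$. Each maximum requires an eigenvalue problem of order at most three and $\mathcal O(\log k)$ quotients. The images of all test vectors under $A$ and $B$ are linear combinations of the products $Ax_j$ and $Bw_j$, which the method computes anyway. Thus no extra product with $A$ or $B$ is needed, and $\mathcal O(\log k)$ vectors are stored.
\end{remark}

The analysis uses only two properties of the parameters. Put
\[
H_k:=S/\tau_{k-1},\qquad P_k:=T_k+\theta\sigma_kB^\top B,\qquad
\delta_k:=\|\Delta H_k\|+|\Delta\sigma_k|+\|\Delta T_k\|\quad(k\ge2).
\]
\begin{enumerate}
\item[(C1)] The numbers $\tau_k$ and $\sigma_k$ stay in a compact subset of $(0,\infty)$, the matrices $T_k$ are symmetric with $T_k+\sigma_kB^\top B\succ0$, and $\sum\delta_k<\infty$.
\item[(C2)] We have $\theta\in(\theta_0,1/4]$, and there are $\gamma\in(0,\Gamma(\psi,\theta))$, $\varepsilon_0>0$ and $K\ge3$ such that, for $k\ge K$,
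\[
\sigma_k\|Av\|^2\le\gamma\|v\|_{H_k}^2\quad(v\in\V_k(x)),\qquad
\|v\|_{P_k}^2\ge\varepsilon_0\|v\|^2\quad(v\in\V_k(w)).
\]
\end{enumerate}
Under (C1) the subproblems are strongly convex, and $(H_k,\sigma_k,T_k)$ has a limit $(H_\infty,\sigma_\infty,T_\infty)$ with $H_\infty\succ0$ and $\sigma_\infty>0$.

\begin{remark}\label{rem:C}
Algorithm~\ref{alg} satisfies (C1) and (C2). Indeed, $(L_k)$ is bounded, so $\inf\tau_k>0$, and Lemma~\ref{lem:seq}(b) applies. The sequence $(\lambda_k)$ is positive, nondecreasing and bounded. This gives (C1). On the respective test sets,
\[
\sigma_k\|Av\|^2\le\mu^2\frac{\tau_{k-1}}{\tau_k}\|v\|_{H_k}^2,\qquad
\|v\|_{P_k}^2\ge\sigma_k(\varepsilon-\Delta\lambda_k)\|v\|^2 .
\]
Since $\tau_{k-1}/\tau_k\to1$ and $\Delta\lambda_k\to0$, (C2) follows. Constant parameters also satisfy (C1) and (C2) if $\theta\in(\theta_0,1/4]$, $T+\theta\sigma B^\top B\succ0$, and $\tau\sigma A^\top A\preceq\gamma S$ for some $\gamma<\Gamma(\psi,\theta)$.
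\end{remark}

For $k\ge1$ we write
\[
z_k:=(x_k,w_k,y_k),\quad e_k:=x_k-u_k,\quad r_k:=Ax_k+Bw_k-b,\quad s_k:=\big(\|\Delta x_k\|^2+\|\Delta w_k\|^2\big)^{1/2},
\]
and $e_0:=0$. The scheme \eqref{eq:grp} gives
\begin{gather}
e_k=\rho e_{k-1}+\Delta x_k,\qquad u_{k+1}=u_k+(1-\rho)e_k,\qquad \Delta y_k=\sigma_kr_k,\label{eq:rec}\\
g_k':=-A^\top y_{k-1}-H_ke_k\in\partial g(x_k),\qquad
f_k':=-B^\top y_k-T_k\Delta w_k\in\partial f(w_k).\label{eq:opt}
\end{gather}
Consequently, for $k\ge2$,
\begin{equation}\label{eq:dopt}
\begin{aligned}
\Delta g_k'&=-\sigma_{k-1}A^\top r_{k-1}-H_k\Delta e_k-(\Delta H_k)e_{k-1},\\
\Delta f_k'&=-\sigma_kB^\top r_k-T_k\Delta^2w_k-(\Delta T_k)\Delta w_{k-1}.
\end{aligned}
\end{equation}
Since $\Delta r_k=A\Delta x_k+B\Delta w_k$, we also have
\begin{equation}\label{eq:cross}
\ip{r_{k-1}}{A\Delta x_k}+\ip{r_k}{B\Delta w_k}=\tfrac12\big(\Delta\|r_k\|^2+\|B\Delta w_k\|^2-\|A\Delta x_k\|^2\big).
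\end{equation}

Our first estimate concerns the distance to a saddle point. As in \cite{Mal,CY,SV}, it tests an optimality condition at a neighbouring iterate. Here this is done in both blocks, in opposite directions of time.

\begin{lemma}\label{lem:energy}
Assume (C1), and let $(x^\star,w^\star,y^\star)$ be a saddle point. Define
\begin{align*}
\mathcal G_k&:=\LL(x_k,w_k,y^\star)-\Phi^\star\ge0,\\
d_k&:=\|x_k-x^\star\|^2+\|u_k-x^\star\|^2+\|w_k-w^\star\|^2+\|y_k-y^\star\|^2,\\
U_k&:=\frac{\|u_{k+1}-x^\star\|_{H_k}^2}{1-\rho}+\|w_{k-1}-w^\star\|_{T_k}^2+\frac{\|y_k-y^\star\|^2+\|y_{k-1}-y^\star\|^2}{2\sigma_k},\\
D_k&:=(1+\rho)\|e_k\|_{H_k}^2-\ip{e_{k-1}}{\Delta x_k}_{H_k}+\|\Delta w_k\|_{T_k}^2+\|\Delta w_{k-1}\|_{T_k}^2\\
&\qquad+\frac{\sigma_k}2\big(\|B\Delta w_k\|^2-\|A\Delta x_k\|^2\big).
\end{align*}
Then, for $k\ge2$,
\begin{equation}\label{eq:energy}
\mathcal G_k+\mathcal G_{k-1}+\Delta U_k+D_k\le C\delta_k(d_k+d_{k-1}+d_{k-2}).
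\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:opt},
\begin{align*}
2g(x_k)-2g(x^\star)&\le2\ip{g_k'}{x_k-x^\star},& g(x_{k-1})-g(x_k)&\le-\ip{g_{k-1}'}{\Delta x_k},\\
2f(w_{k-1})-2f(w^\star)&\le2\ip{f_{k-1}'}{w_{k-1}-w^\star},& f(w_k)-f(w_{k-1})&\le\ip{f_k'}{\Delta w_k}.
\end{align*}
Add these inequalities and use $2(Ax_k+Bw_{k-1}-b)=r_k+r_{k-1}+A\Delta x_k-B\Delta w_k$. We obtain
\begin{align*}
0\ge{}&\mathcal G_k+\mathcal G_{k-1}+\ip{y_{k-1}-y^\star}{r_k+r_{k-1}}+\sigma_{k-1}\ip{r_{k-1}}{A\Delta x_k}+\sigma_k\ip{r_k}{B\Delta w_k}\\
&+2\ip{e_k}{x_k-x^\star}_{H_k}-\ip{e_{k-1}}{\Delta x_k}_{H_{k-1}}+2\ip{\Delta w_{k-1}}{w_{k-1}-w^\star}_{T_{k-1}}+\|\Delta w_k\|_{T_k}^2 .
\end{align*}
By \eqref{eq:rec}, for fixed symmetric matrices $H$ and $T$,
\begin{align*}
\ip{y_{k-1}-y^\star}{r_k}&=\tfrac1{2\sigma_k}\Delta\|y_k-y^\star\|^2-\tfrac{\sigma_k}2\|r_k\|^2,\\
\ip{y_{k-1}-y^\star}{r_{k-1}}&=\tfrac1{2\sigma_{k-1}}\Delta\|y_{k-1}-y^\star\|^2+\tfrac{\sigma_{k-1}}2\|r_{k-1}\|^2,\\
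2\ip{e_k}{x_k-x^\star}_H&=\tfrac1{1-\rho}\Delta\|u_{k+1}-x^\star\|_H^2+(1+\rho)\|e_k\|_H^2,\\
2\ip{\Delta w_{k-1}}{w_{k-1}-w^\star}_T&=\Delta\|w_{k-1}-w^\star\|_T^2+\|\Delta w_{k-1}\|_T^2 .
\end{align*}
If $(H_{k-1},\sigma_{k-1},T_{k-1})=(H_k,\sigma_k,T_k)$, these identities and \eqref{eq:cross} give \eqref{eq:energy} with right side zero. In general, replace the first triple by the second in the terms above and in $U_{k-1}$. This changes them by at most $C\delta_k(d_k+d_{k-1}+d_{k-2})$.
\end{proof}

Neither $U_k$ nor $D_k$ has a sign in our parameter range. We therefore need a second estimate, which involves only residuals and increments. Define
\begin{gather*}
\hat e_k:=e_k-\rho^{k-1}e_1,\qquad \hat r_k:=\frac{r_k-\alpha\tilde r_k}{1-\alpha},\qquad
M_k:=\ip{\Delta g_k'}{\Delta x_k}+\ip{\Delta f_k'}{\Delta w_k}\ge0,\\
W_k:=\|\tilde x_k\|^2+\|\hat e_k\|^2+\|\tilde w_k\|^2+\|\tilde w_{k-1}\|^2+\|\hat r_k\|^2 .
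\end{gather*}
Apply Lemma~\ref{lem:convex} to $g_k'\in\partial g(x_k)$ and to $w_k\in\partial f^*(f_k')$, where $f^*$ is the conjugate of $f$. From now on, $G_k$ is the sum of the two resulting sequences. Thus
\begin{align}
J_k:=\ip{\Delta g_k'}{\tilde x_k+\kappa\tilde x_{k-1}}+\ip{\tilde f_k'+\kappa\tilde f_{k-1}'}{\Delta w_k}&\ge\omega\Delta G_k+c_0M_k,\label{eq:J}\\
\alpha G_{k-1}+\ip{\Delta g_k'}{\tilde x_k}+\ip{\tilde f_k'}{\Delta w_k}&\ge G_k .\label{eq:G}
\end{align}

\begin{lemma}\label{lem:incr}
Assume (C1) and (C2). There is a summable sequence $\nu_k\ge0$ such that, for all large $j$,
\begin{equation}\label{eq:incr}
\sup_{n\ge j}W_n+\sum_{k>j}\big(\|\Delta\tilde x_k\|^2+\|\Delta\tilde w_k\|^2+M_k\big)\le C\,(W_j+G_j+\nu_j^2).
\end{equation}
\end{lemma}
\begin{proof}
Put $a_k:=A\tilde x_k$ and $b_k:=B\tilde w_k$, so that $\tilde r_k=a_k+b_k$. From \eqref{eq:filter} and \eqref{eq:rec} we have $\hat e_1=\tilde x_1=0$ and, for $k\ge2$,
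\begin{equation}\label{eq:hat}
\begin{gathered}
\Delta\hat r_k=a_k+b_k,\qquad r_k=(1-\alpha)\hat r_k+\alpha(a_k+b_k)=\hat r_k-\alpha\hat r_{k-1},\\
\hat e_k-\rho\hat e_{k-1}=\Delta x_k=\tilde x_k-\alpha\tilde x_{k-1},\qquad \Delta w_k=\tilde w_k-\alpha\tilde w_{k-1}.
\end{gathered}
\end{equation}
In particular,
\begin{equation}\label{eq:resW}
\|r_k\|^2+\|\Delta w_k\|^2\le CW_k,\qquad \|e_k\|^2\le C(W_k+\rho^{2k}).
\end{equation}

\emph{Step 1: frozen parameters.} Let $k\ge3$. For a triple $\pi=(H,\sigma,T)$ with $H\succ0$ and $\sigma>0$, put $P:=T+\theta\sigma B^\top B$ and
\begin{align*}
\Xi_k(\pi):={}&\sigma\ip{r_{k-1}}{a_k+\kappa a_{k-1}}+\sigma\ip{\hat r_k+\kappa\hat r_{k-1}}{b_k-\alpha b_{k-1}}\\
&+\ip{\Delta\hat e_k}{\tilde x_k+\kappa\tilde x_{k-1}}_H+\ip{\Delta\tilde w_k+\kappa\Delta\tilde w_{k-1}}{\tilde w_k-\alpha\tilde w_{k-1}}_T .
\end{align*}
Let $Y_k$ be given by Lemma~\ref{lem:quad}(b) for $v_k=\hat r_k$. Let $Z_k(T)$ be given by Lemma~\ref{lem:quad}(a) for $v_k=\tilde w_k$ and the form $\ip\cdot\cdot_T$. Let $X_k(H)$ be given by Lemma~\ref{lem:x} for the pair $(\tilde x_k,\hat e_k)$ and the inner product $\ip\cdot\cdot_H$. Define
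\[
E_k(\pi):=\sigma Y_k+Z_k(T)+\sigma\theta\kappa\|\Delta b_k\|^2+X_k(H)+\frac{(1-\alpha)\Gamma}4\|\tilde x_k\|_H^2 .
\]
By \eqref{eq:const}, $\frac\alpha2-2\alpha\theta=2\theta\kappa$. Hence
\[
\Big(\frac\alpha2-2\alpha\theta\Big)\|\Delta b_k\|^2-\frac{\theta\kappa}2\|\Delta b_k+\Delta b_{k-1}\|^2\ge\theta\kappa\big(\|\Delta b_k\|^2-\|\Delta b_{k-1}\|^2\big).
\]
Add the three relations from Lemmas~\ref{lem:quad} and~\ref{lem:x}, substitute $T=P-\theta\sigma B^\top B$, and use this inequality. The result is
\begin{equation}\label{eq:Xi}
\begin{aligned}
\Xi_k(\pi)\ge{}&E_k(\pi)-E_{k-1}(\pi)+\frac\alpha2\big(\Gamma\|\Delta\tilde x_k\|_H^2-\sigma\|A\Delta\tilde x_k\|^2\big)\\
&+2\alpha\|\Delta\tilde w_k\|_P^2+\frac\kappa2\|\tilde w_k-\tilde w_{k-2}\|_P^2 .
\end{aligned}
\end{equation}
The same substitution, together with $\alpha(1+\kappa)/4=\theta\omega(1+\kappa)$, gives
\begin{equation}\label{eq:E}
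\begin{aligned}
E_k(\pi)={}&\sigma\omega\Big\|\hat r_k-\frac\kappa{1+\kappa}a_k+\frac\alpha{1-\alpha}b_k\Big\|^2+\frac{1-\alpha}4\big(\Gamma\|\tilde x_k\|_H^2-\sigma\|A\tilde x_k\|^2\big)\\
&+X_k(H)+Z_k(P)+\sigma\theta\kappa\Big(\omega\|b_k\|^2+(1-\alpha)\ip{b_k}{\Delta b_k}+\frac12\|\Delta b_k\|^2\Big).
\end{aligned}
\end{equation}
The last bracket is nonnegative because $2\omega\ge(1-\alpha)^2$.

Now take $\pi=\pi_k:=(H_k,\sigma_k,T_k)$ with $k\ge K$, and write $E_k:=E_k(\pi_k)$. Condition (C2) applies to all linear combinations of $\tilde x_k,\tilde x_{k-1}$ and of $\tilde w_k,\tilde w_{k-1},\tilde w_{k-2}$. So all five terms in \eqref{eq:E} are nonnegative. The second and fourth control $\|\tilde x_k\|^2$ and $\|\tilde w_k\|^2$. With these, the third and first control $\|\hat e_k\|^2$ and $\|\hat r_k\|^2$. Therefore
\begin{equation}\label{eq:coer}
0\le E_k\le CW_k,\qquad E_k+\|\Delta\tilde w_k\|^2\ge cW_k .
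\end{equation}
Moreover, $E_{k-1}(\pi)$ is linear in $\pi$ and quadratic in the five vectors that define $W_{k-1}$. Hence $|E_{k-1}(\pi_k)-E_{k-1}|\le C\delta_kW_{k-1}$, and \eqref{eq:Xi} and (C2) give
\begin{equation}\label{eq:Xi2}
\Xi_k(\pi_k)\ge\Delta E_k+c\big(\|\Delta\tilde x_k\|^2+\|\Delta\tilde w_k\|^2\big)-C\delta_kW_{k-1}.
\end{equation}

\emph{Step 2: comparison of $\Xi_k$ with $-J_k$.} Put $\phi_k:=\tilde f_k'+\sigma_kB^\top\hat r_k+T_k\Delta\tilde w_k$. By \eqref{eq:dopt} and \eqref{eq:hat}, for $k\ge3$,
\begin{align*}
\Delta g_k'+\sigma_kA^\top r_{k-1}+H_k\Delta\hat e_k&=(\Delta\sigma_k)A^\top r_{k-1}-(\Delta H_k)e_{k-1}+(1-\rho)\rho^{k-2}H_ke_1,\\
\phi_k-\alpha\phi_{k-1}&=\alpha(\Delta\sigma_k)B^\top\hat r_{k-1}+(\Delta T_k)(\alpha\Delta\tilde w_{k-1}-\Delta w_{k-1}).
\end{align*}
Let $\nu_k:=\|\phi_k\|+\rho^k$. The second identity and \eqref{eq:resW} give
\begin{equation}\label{eq:nu}
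\nu_k\le\max\{\alpha,\rho\}\,\nu_{k-1}+C\delta_k\sqrt{W_{k-1}} .
\end{equation}
Insert the first identity and the definitions of $\phi_k$ and $\phi_{k-1}$ into $J_k$. This gives
\[
|J_k+\Xi_k(\pi_k)|\le C\Omega_k,\qquad
\Omega_k:=\big(\delta_k\sqrt{W_{k-1}}+\nu_{k-1}\big)\big(\sqrt{W_k}+\sqrt{W_{k-1}}\big).
\]
Write $I_k:=\|\Delta\tilde x_k\|^2+\|\Delta\tilde w_k\|^2+M_k$. Since $c_0>0$ by \eqref{eq:c0}, we conclude from \eqref{eq:J} and \eqref{eq:Xi2} that
\begin{equation}\label{eq:desc}
\Delta(E_k+\omega G_k)+cI_k\le C\Omega_k\qquad(k\ge K).
\end{equation}

\emph{Step 3: summation.} Let $K\le j<n$, and put $\bar W:=\max_{j\le i\le n}W_i$ and $\bar\delta_j:=\sum_{k>j}\delta_k$. By \eqref{eq:nu}, $\sum_{k=j}^{n-1}\nu_k\le C(\nu_j+\bar\delta_j\bar W^{1/2})$. Hence $\sum_{k=j+1}^n\Omega_k\le C(\bar\delta_j\bar W+\nu_j\bar W^{1/2})$. For each $i\in\{j+1,\dots,n\}$, sum \eqref{eq:desc} from $j+1$ to $i$, and use \eqref{eq:coer} and $G_i\ge0$. Taking the maximum over $i$ gives
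\[
\bar W+\sum_{k=j+1}^nI_k\le C\big(W_j+G_j+\bar\delta_j\bar W+\nu_j\bar W^{1/2}\big).
\]
For large $j$ we have $C\bar\delta_j\le\frac14$. Also $C\nu_j\bar W^{1/2}\le\frac14\bar W+C^2\nu_j^2$. Absorbing the multiples of $\bar W$ and letting $n\to\infty$ proves \eqref{eq:incr}. In particular $(W_k)$ is bounded, so $(\nu_k)$ is summable by \eqref{eq:nu} and Lemma~\ref{lem:seq}(a).
\end{proof}

We now use Lemma~\ref{lem:incr} to control the terms of indefinite sign in \eqref{eq:energy}.

\begin{lemma}\label{lem:bdd}
Under (C1) and (C2), the sequence $(u_k,z_k)$ is bounded and $\sum s_k^2<\infty$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:incr}, \eqref{eq:hat} and \eqref{eq:resW}, the sequences $r_k$, $e_k$ and $s_k$ are bounded, $\sum M_k<\infty$, and $\Delta^2x_k$ and $\Delta^2w_k$ are square summable. Since $\Delta e_k=\rho\Delta e_{k-1}+\Delta^2x_k$, the numbers $t_k:=\|\Delta e_k\|+\|\Delta^2w_k\|$ are square summable as well.

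We first bound $\sum D_k$ from below. Substitute
\[
e_k=\frac{\Delta x_k-\rho\Delta e_k}{1-\rho},\qquad e_{k-1}=\frac{\Delta x_k-\Delta e_k}{1-\rho},\qquad \Delta w_{k-1}=\Delta w_k-\Delta^2w_k
\]
into $D_k$. With $F_k:=\frac{\sigma_k}2(\|A\Delta x_k\|^2-\|B\Delta w_k\|^2)$, we get
\[
D_k=2\Big(\frac{\rho}{(1-\rho)^2}\|\Delta x_k\|_{H_k}^2-\theta\sigma_k\|A\Delta x_k\|^2\Big)+2\|\Delta w_k\|_{P_k}^2-(1-4\theta)F_k+\mathcal O(t_ks_k+t_k^2).
\]
As $\theta\gamma<\rho/(1-\rho)^2$, condition (C2) shows that the first two terms add up to at least $cs_k^2$ for $k\ge K$. By \eqref{eq:dopt} and \eqref{eq:cross},
\[
F_k=M_k+\tfrac12\Delta\big(\sigma_k\|r_k\|^2\big)+\mathcal O(\delta_k+t_ks_k).
\]
The first two terms on the right have bounded partial sums. Applying Young's inequality to $t_ks_k$, we obtain
\begin{equation}\label{eq:sumD}
\sum_{k=2}^nD_k\ge c\sum_{k=2}^ns_k^2-C .
\end{equation}

Next we bound $U_n$ from below. Note that $\theta\gamma<1\le\frac1{1-\rho}-\rho$. So for $n\ge K$, $v\in\V_n(x)$ and $v'\in\V_n(w)$, condition (C2) gives
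\begin{equation}\label{eq:Qlow}
\frac{\|v\|_{H_n}^2}{1-\rho}+\|v'\|_{T_n}^2\ge\rho\|v\|_{H_n}^2+\varepsilon_0\|v'\|^2+\theta\sigma_n\ip{Av+Bv'}{Av-Bv'} .
\end{equation}
Take $v=x_n-x_1$ and $v'=w_n-w_1$. Then $Av+Bv'=r_n-r_1$ is bounded. The vectors $u_{n+1}-x^\star$, $u_n-x^\star$ and $x_n-x^\star$ differ from $v$ by bounded amounts. Likewise, $w_{n-1}-w^\star$ and $w_n-w^\star$ differ from $v'$ by bounded amounts. Hence
\[
U_n\ge c\big(\|v\|^2+\|v'\|^2+\|y_n-y^\star\|^2\big)-C(1+\|v\|+\|v'\|),
\]
and so $U_n\ge cd_n-C$. Summing \eqref{eq:energy} and using \eqref{eq:sumD} now gives, for large $n$,
\begin{equation}\label{eq:gron}
d_n+\sum_{k=2}^ns_k^2\le C\Theta_n,\qquad \Theta_n:=1+\sum_{k=2}^n\delta_k(d_k+d_{k-1}+d_{k-2}).
\end{equation}
By Lemma~\ref{lem:seq}(c), $(d_n)$ is bounded. Then so is $(\Theta_n)$, and both claims follow.
\end{proof}

The next lemma does not use (C2), so it will also serve in Section~\ref{sec:SV}. Let
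\[
Q(x,w,y):=\frac{\|x\|_{H_\infty}^2}{1-\rho}+\|w\|_{T_\infty}^2+\frac{\|y\|^2}{\sigma_\infty}.
\]

\begin{lemma}\label{lem:cluster}
Assume (C1), and suppose that $(u_k,z_k)$ is bounded and $\sum s_k^2<\infty$. Then:
\begin{enumerate}
\item[(a)] $\sum(\|e_k\|^2+\|r_k\|^2)<\infty$, and every cluster point of $(z_k)$ is a saddle point.
\item[(b)] $\sum\mathcal G_k<\infty$ for every saddle point, and $Q(z''-z')=0$ for any two cluster points $z',z''$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The sequence $(e_k)$ is square summable by \eqref{eq:rec} and Lemma~\ref{lem:seq}(a). By \eqref{eq:opt},
\begin{equation}\label{eq:eta}
\eta_k:=\big(\sigma_kA^\top r_k-H_ke_k,\ -T_k\Delta w_k\big)\in\big(\partial g(x_k)+A^\top y_k\big)\times\big(\partial f(w_k)+B^\top y_k\big).
\end{equation}
Thus $\eta_k$ is a subgradient of $\LL(\cdot,\cdot,y_k)$ at $(x_k,w_k)$. It follows that
\begin{equation}\label{eq:Lup}
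\LL(z_k)\le\Phi^\star+\ip{\eta_k}{(x_k-x^\star,w_k-w^\star)}\le\Phi^\star+C\|\eta_k\|,
\end{equation}
so $\LL(z_k)$ is bounded above. It also follows that
\[
\LL(z_k)=\LL(x_k,w_k,y_{k-1})+\sigma_k\|r_k\|^2\ge\LL(z_{k-1})-\|\eta_{k-1}\|s_k+\sigma_k\|r_k\|^2 .
\]
By Young's inequality, $\|\eta_{k-1}\|s_k\le\frac12\sigma_{k-1}\|r_{k-1}\|^2+C(s_k^2+s_{k-1}^2+\|e_{k-1}\|^2)$. Summation gives $\sum\|r_k\|^2<\infty$. Hence $r_k\to0$ and $\eta_k\to0$. The graphs of $\partial g$ and $\partial f$ are closed, so every cluster point is a saddle point.

(b) Fix a saddle point $z^\star$. The sequence $(U_k)$ is bounded, while $(|D_k|)$ and the right side of \eqref{eq:energy} are summable. Hence $\sum\mathcal G_k<\infty$ and $(U_k)$ converges. Since $e_k$, $\Delta w_k$ and $\Delta y_k$ tend to zero, $U_k-Q(z_k-z^\star)\to0$. So $Q(z_k-z^\star)$ converges. Take $z^\star=z'$. The limit equals $0$ along a subsequence tending to $z'$, and it equals $Q(z''-z')$ along a subsequence tending to $z''$.
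\end{proof}

\begin{theorem}\label{thm:conv}
Let $\psi>1$. Let $(x_k,w_k,y_k)$ be generated by Algorithm~\ref{alg} or, more generally, by \eqref{eq:grp} with parameters satisfying (C1) and (C2). Then $(x_k,w_k,y_k)$ converges to a saddle point of $\LL$.
\end{theorem}
\begin{proof}
By Remark~\ref{rem:C} and Lemma~\ref{lem:bdd}, Lemma~\ref{lem:cluster} applies. It remains to show that there is only one cluster point. This needs an argument, because $Q$ may be indefinite.

Let $z'=(x',w',y')$ be a cluster point of $(z_{2^i})_{i\ge0}$, and let $z''=(x'',w'',y'')$ be any cluster point of $(z_k)$. Use \eqref{eq:Qlow} with $v=x_n-x_{2^i}$ and $v'=w_n-w_{2^i}$. First let $n\to\infty$ along a subsequence with $z_n\to z''$. Then let $i\to\infty$ along a subsequence with $z_{2^i}\to z'$. Both limits are feasible, so the last term of \eqref{eq:Qlow} vanishes in the limit. We obtain
\[
0=Q(z''-z')\ge\rho\|x''-x'\|_{H_\infty}^2+\varepsilon_0\|w''-w'\|^2+\sigma_\infty^{-1}\|y''-y'\|^2 .
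\]
Thus $z''=z'$, and the bounded sequence $(z_k)$ converges to the saddle point $z'$.
\end{proof}

\subsection{Sublinear rate of convergence}
Let $\bar x_N:=\frac1N\sum_{k=1}^Nx_k$ and $\bar w_N:=\frac1N\sum_{k=1}^Nw_k$.

\begin{theorem}\label{thm:erg}
Under the hypotheses of Theorem~\ref{thm:conv},
\[
|\Phi(\bar x_N,\bar w_N)-\Phi^\star|=\mathcal O(1/N),\qquad \|A\bar x_N+B\bar w_N-b\|=\mathcal O(1/N).
\]
\end{theorem}
\begin{proof}
Summation by parts gives
\[
N(A\bar x_N+B\bar w_N-b)=\sum_{k=1}^N\frac{\Delta y_k}{\sigma_k}=\frac{y_N}{\sigma_N}-\frac{y_0}{\sigma_1}+\sum_{k=1}^{N-1}\Big(\frac1{\sigma_k}-\frac1{\sigma_{k+1}}\Big)y_k .
\]
This is bounded, by (C1) and the boundedness of $(y_k)$. By convexity and Lemma~\ref{lem:cluster}(b),
\[
0\le\Phi(\bar x_N,\bar w_N)-\Phi^\star+\ip{y^\star}{A\bar x_N+B\bar w_N-b}\le\frac1N\sum_{k\ge1}\mathcal G_k\le\frac CN,
\]
which gives the estimate for the objective.
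\end{proof}

\subsection{Pointwise rate of convergence}
We use the squared KKT residual of \cite{SV},
\[
\mathcal R_k:=\|r_k\|^2+\dist^2\big(0,\partial g(x_k)+A^\top y_k\big)+\dist^2\big(0,\partial f(w_k)+B^\top y_k\big).
\]
For the rule \eqref{eq:SV1} with $\psi\le\varphi$ and $\mu<\psi/2$, it is shown in \cite[Theorem 4.3]{SV} that $\min_{k\le N}\mathcal R_k=\mathcal O(1/N)$. For ADMM, last-iterate rates come from a residual that is both monotone and summable \cite{HY,DY}. Here Lemma~\ref{lem:incr} takes the place of monotonicity.

\begin{theorem}\label{thm:last}
Under the hypotheses of Theorem~\ref{thm:conv}, $\sum_j\sup_{k\ge j}\mathcal R_k<\infty$, and
\[
\mathcal R_N=o(1/N),\qquad |\Phi(x_N,w_N)-\Phi^\star|=o(1/\sqrt N).
\]
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:bdd} and~\ref{lem:cluster}, the sequences $s_k$, $e_k$ and $r_k$ are square summable. By \eqref{eq:dopt}, so are $\Delta g_k'$ and $\Delta f_k'$. Lemma~\ref{lem:seq}(a) extends this to $\tilde x_k$, $\tilde w_k$, $\tilde r_k$ and $\tilde f_k'$. Hence $\sum W_k<\infty$, and \eqref{eq:G} gives $\sum G_k<\infty$. The right side of \eqref{eq:incr} is therefore summable in $j$. By \eqref{eq:eta} and \eqref{eq:resW},
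\[
\mathcal R_k\le\|r_k\|^2+\|\eta_k\|^2\le C(W_k+\rho^{2k}).
\]
So the nonincreasing sequence $\sup_{k\ge j}(\|r_k\|^2+\|\eta_k\|^2)$ is summable in $j$. It is $o(1/j)$ by Lemma~\ref{lem:seq}(d). Finally, $\mathcal G_N\ge0$ and \eqref{eq:Lup} give
\[
-\|y^\star\|\,\|r_N\|\le\Phi(x_N,w_N)-\Phi^\star\le\|y_N\|\,\|r_N\|+C\|\eta_N\|,
\]
which proves the last claim.
\end{proof}

\subsection{The rules of Soe and Vetrivel for every $\psi>1$}\label{sec:SV}
When $T\succ0$ and $\mu^2<\Gamma(\psi,1/4)$, the single test direction $\Delta x_k$ is enough for convergence.

\begin{theorem}\label{thm:SV}
Let $\psi>1$, $\beta>0$, $T\succ0$ and
\[
0<\mu<\sqrt{\Gamma(\psi,1/4)}=\frac{2\sqrt\psi}{\max\{\sqrt{\psi+1},\,\psi-1\}} .
\]
Then \eqref{eq:grp}, with $\sigma_k=\beta\tau_k$ and either of the rules \eqref{eq:SV1} and \eqref{eq:SV2}, converges to a saddle point. The rates of Theorem~\ref{thm:erg} also hold.
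\end{theorem}
\begin{proof}
Since $(\Lambda_k)$ is bounded, $\inf\tau_k>0$. Both rules give $\tau_k\le(1+\xi_k)\tau_{k-1}$ and $\tau_k\Lambda_k\le(1+\xi_k)\mu$, where $\xi_k=0$ for \eqref{eq:SV1}. By Lemma~\ref{lem:seq}(b), (C1) holds. Fix $\mu^2<\gamma'<\gamma<\Gamma(\psi,1/4)$. Then $\sigma_k\|A\Delta x_k\|^2\le\gamma'\|\Delta x_k\|_{H_k}^2$ for large $k$.

Put $\chi:=\frac12-\frac\gamma4(1-\rho^2)$. Since $\Delta x_k=e_k-\rho e_{k-1}$, in any inner product we have
\begin{multline*}
(1+\rho)\|e_k\|^2-\ip{e_{k-1}}{\Delta x_k}-\frac\gamma2\|\Delta x_k\|^2=\chi\Delta\|e_k\|^2\\
+\frac{4\rho-\gamma(1-\rho)^2}8\|e_k+e_{k-1}\|^2+\frac{(1+\rho)(4-\gamma(1+\rho))}8\|\Delta e_k\|^2 .
\end{multline*}
The last two coefficients are positive. As $T_k\succeq cI$, it follows that
$D_k\ge\chi(\|e_k\|_{H_k}^2-\|e_{k-1}\|_{H_k}^2)+cs_k^2$ for large $k$. Summing \eqref{eq:energy}, with $\Theta_n$ as in \eqref{eq:gron}, gives
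\begin{equation}\label{eq:SVsum}
U_n+\chi\|e_n\|_{H_n}^2+c\sum_{k=2}^ns_k^2\le C\Theta_n\qquad(n\ge2).
\end{equation}

The number $\chi$ may be negative. However, $\gamma(1-\rho^2)<3-\rho$. Indeed, the left side is less than $4(1-\rho)\le3-\rho$ if $\rho\ge\frac13$, and less than $4\rho(1+\rho)/(1-\rho)\le\frac83\le3-\rho$ if $\rho\le\frac13$. Hence $\chi\ge-t(1-\rho)/2$ for some $t\in(0,\frac12)$. Since $(1-\rho)e_n=u_{n+1}-u_n$, we get
\[
\chi\|e_n\|_{H_n}^2\ge-\frac t{1-\rho}\big(\|u_{n+1}-x^\star\|_{H_n}^2+\|u_n-x^\star\|_{H_n}^2\big).
\]
All terms of $U_n$ are nonnegative here, so \eqref{eq:SVsum} yields
\[
(1-t)\|u_{n+1}-x^\star\|_S^2\le t\|u_n-x^\star\|_S^2+C\Theta_n .
\]
Because $t/(1-t)<1$ and $(\Theta_n)$ is nondecreasing, induction gives $\|u_{n+1}-x^\star\|^2\le C\Theta_n$. Hence $\|e_n\|^2\le C\Theta_n$, and \eqref{eq:SVsum} gives $U_n+\sum_{k=2}^ns_k^2\le C\Theta_n$. This implies \eqref{eq:gron}. By Lemma~\ref{lem:seq}(c), the hypotheses of Lemma~\ref{lem:cluster} hold. The form $Q$ is now positive definite, so $(z_k)$ converges to a saddle point. The proof of Theorem~\ref{thm:erg} applies unchanged.
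\end{proof}

\begin{remark}
For the rule \eqref{eq:SV1}, the bound on $\mu$ in \cite{SV} is about $0.81$ at $\psi=\varphi$ and $0.67$ at $\psi=2$, and it tends to zero as $\psi\to1+\sqrt3$. Theorem~\ref{thm:SV} gives about $1.57$, $1.63$ and $1.71$ at these three values. We do not claim Theorem~\ref{thm:last} for the rules \eqref{eq:SV1} and \eqref{eq:SV2}, since they do not enforce (C2).
\end{remark}

\section{Sharpness of the parameter range}\label{sec:sharp}
Fix $\psi>1$ and $\theta\in[0,1)$. Call $s>0$ \emph{safe} if \eqref{eq:grp} with constant parameters converges to a saddle point for every problem satisfying Assumption~\ref{ass}, every starting point, and all $\tau,\sigma>0$, $S\succ0$ and symmetric $T$ with
\[
\tau\sigma A^\top A\preceq sS,\qquad T+\theta\sigma B^\top B\succ0 .
\]
Let $s^\star(\psi,\theta)$ be the supremum of the safe values, or $0$ if there are none. Our main upper bounds come from a homogeneous linear system in two unknowns.

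\begin{lemma}\label{lem:lin}
Let $p=q=1$, $m=2$, $g=f=0$, $b=0$ and $S=1$. Let $A,B\in\R^2$ have prescribed nonzero lengths. Put $s:=\tau\sigma\|A\|^2$ and $T:=-\theta'\sigma\|B\|^2$, where $\theta'<1$. Suppose that at least one of the following holds:
\[
\text{\rm(i)}\ \ s>\frac4{1+\rho},\qquad\text{\rm(ii)}\ \ \theta'>\frac14,\qquad\text{\rm(iii)}\ \ \theta's>\frac\rho{(1-\rho)^2}.
\]
Then the angle $\vartheta$ between $A$ and $B$ and the starting point can be chosen so that \eqref{eq:grp} generates an unbounded sequence.
\end{lemma}
\begin{proof}
Let $\zeta\in\mathbb C$ with $0<|\zeta|<1$, and put $d:=1-\zeta$ and $h:=\zeta(1-\rho\zeta)$. We seek complex sequences $(x_k,w_k,y_k,e_k)=\zeta^{-k}(x,w,y,e)$. The recursions for $e_k$ and $y_k$ in \eqref{eq:rec} hold if $e=dx/(1-\rho\zeta)$ and $y=\sigma(Ax+Bw)/d$. The conditions \eqref{eq:opt} then read
\[
(d^2+sh)x+\tau\sigma h\,A^\top B\,w=0,\qquad A^\top B\,x+\|B\|^2(1-\theta'd^2)w=0 .
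\]
There is a nonzero solution $(x,w)$ exactly when
\begin{equation}\label{eq:char}
(d^2+sh)(1-\theta'd^2)=sh\cos^2\vartheta .
\end{equation}
In that case the real part or the imaginary part is an unbounded real solution. The subproblems are strongly convex, so \eqref{eq:grp} reproduces this solution for $k\ge1$ if it is started from its $(w_0,y_0)$, with $x_0=u_0$ reset to $x_1-e_1$. It therefore suffices to find a root of \eqref{eq:char} with $0<|\zeta|<1$.

In cases (i) and (ii) take $\vartheta=\pi/2$. The factor $d^2+sh$ equals $1$ at $\zeta=0$ and $4-s(1+\rho)$ at $\zeta=-1$, so in case (i) it vanishes in $(-1,0)$. In case (ii) the other factor vanishes at $\zeta=1-1/\sqrt{\theta'}\in(-1,0)$.

Suppose now that (iii) holds, while (i) and (ii) fail. Near $d=0$, equation \eqref{eq:char} can be written as
\[
d^2\Psi(d)=-s\sin^2\vartheta,\qquad \Psi(d):=\frac{1-\theta'd^2}{(1-d)(1-\rho+\rho d)}-\theta's .
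\]
Here $\Psi(0)=\frac1{1-\rho}-\theta's>0$, because $\theta's\le\frac1{1+\rho}$. Also $\Psi'(0)=\frac{1-2\rho}{(1-\rho)^2}$, so
\[
\Psi'(0)-\Psi(0)=\theta's-\frac\rho{(1-\rho)^2}>0 .
\]
Put $a:=\Psi'(0)/\Psi(0)>1$ and $t:=\sqrt{s/\Psi(0)}\,\sin\vartheta$. The analytic map $d\mapsto d\sqrt{\Psi(d)/\Psi(0)}=d+\frac a2d^2+\mathcal O(d^3)$ is invertible near $0$. For small $\vartheta$ it takes the value $\mathrm it$ at a point $d=\mathrm it+\frac a2t^2+\mathcal O(t^3)$, which solves \eqref{eq:char}. For this root,
\[
|\zeta|^2=|1-d|^2=1-(a-1)t^2+\mathcal O(t^3),
\]
which lies in $(0,1)$ for all small $\vartheta>0$.
\end{proof}

For small $\theta$ there is a further obstruction, which is nonlinear. Cycles on roots of unity were used in \cite{GTD} for the heavy-ball method, and we adapt that idea.

\begin{lemma}\label{lem:cycle}
For every $\theta\in[0,1)$, no $s\ge\dfrac{3\psi(\psi+2)}{\psi^2+\psi+1}=\dfrac{3(1+2\rho)}{1+\rho+\rho^2}$ is safe.
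\end{lemma}
\begin{proof}
Take $q=m=2$, $p=1$, $A=S=I$, $B=0$, $b=0$, $f=0$, $T=1$, $\tau=1$ and $\sigma=s$. Identify $\R^2$ with $\mathbb C$. Let $\zeta:=\exp(-2\pi\mathrm i/3)$ and $d:=1-\zeta$, so that $d^2=-3\zeta$ and $|d|^2=3$. Define
\[
a:=d\Big(\frac s3-\frac1{1-\rho\zeta}\Big),\qquad g(x):=\max_{j=0,1,2}\ip{a\zeta^j}{x}.
\]
Assumption~\ref{ass} holds with $x^\star=0$, since $g$ is finite. The sequences
\[
x_k=\zeta^{-k},\qquad e_k=\frac{d\,x_k}{1-\rho\zeta},\qquad y_k=\frac{s\,x_k}d,\qquad w_k=0
\]
satisfy the recursions for $e_k$ and $y_k$ in \eqref{eq:rec}, and $-y_{k-1}-e_k=ax_k$. The vector $ax_k$ belongs to $\partial g(x_k)$ if $\re a\ge\re(a\zeta^{\pm1})$, that is, if $\re(ad)\ge0$ and $\re(a\bar d)\ge0$. Now
\[
\re(ad)=\frac12\Big(s-\frac{3(1+2\rho)}{1+\rho+\rho^2}\Big),\qquad
\re(a\bar d)=s-\frac{3(1+\rho/2)}{1+\rho+\rho^2},
\]
and both are nonnegative. So \eqref{eq:opt} holds. Started as in Lemma~\ref{lem:lin}, the method follows this cycle of period three.
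\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\psi>1$.
\begin{enumerate}
\item[(a)] If $\theta\in[\theta_0,1/4]$, then $s^\star(\psi,\theta)=\Gamma(\psi,\theta)$.
\item[(b)] If $\theta\in(1/4,1)$, then $s^\star(\psi,\theta)=0$.
\item[(c)] If $\theta\in[0,\theta_0)$, then
\[
\Gamma(\psi,\theta_0)\le s^\star(\psi,\theta)\le\min\Big\{\Gamma(\psi,\theta),\frac{3\psi(\psi+2)}{\psi^2+\psi+1}\Big\}.
\]
In particular, $s^\star(\psi,\theta)=\Gamma(\psi,\theta)$ still holds for $\psi\le\psi_0$. For each $\theta<1/12$ it fails at some $\psi$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\theta\le1/4$ and $s<\Gamma(\psi,\max\{\theta,\theta_0\})$. By continuity there is $\theta_1\in(\theta_0,1/4]$ with $\theta_1\ge\theta$ and $s<\Gamma(\psi,\theta_1)$. The condition on $T$ remains true when $\theta$ is raised to $\theta_1$. So $s$ is safe by Remark~\ref{rem:C} and Theorem~\ref{thm:conv}. This proves the lower bounds.

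If $s>\Gamma(\psi,\theta)$ or $\theta>1/4$, then Lemma~\ref{lem:lin} applies with some $\theta'<\theta$, and its matrix $T$ satisfies $T+\theta\sigma B^\top B\succ0$. So $s$ is not safe. Together with Lemma~\ref{lem:cycle}, this proves the upper bounds.

For $\psi\le\psi_0$ and $\theta\le\theta_0$, both $\Gamma(\psi,\theta_0)$ and $\Gamma(\psi,\theta)$ equal $4\psi/(\psi+1)$. Finally, the bound of Lemma~\ref{lem:cycle} is smaller than $4\psi/(\psi+1)$ exactly when $\psi>\psi_1:=(5+\sqrt{33})/2$. We have $(\psi_1-1)^2=3(\psi_1+1)$. So if $\theta<1/12$, then $\Gamma(\psi,\theta)=4\psi/(\psi+1)$ for $\psi$ slightly above $\psi_1$, and $s^\star(\psi,\theta)<\Gamma(\psi,\theta)$ there.
\end{proof}

\begin{remark}
The bound on $\mu$ in Algorithm~\ref{alg} is also sharp, for every $\psi>1$ and $\theta\in(\theta_0,1/4]$. Let $\mu^2>\Gamma(\psi,\theta)$, and let $\tau_0$, $\beta$, $\varepsilon$ and $(\xi_k)$ be given. In the setting of Lemma~\ref{lem:lin}, take $R=0$, $\|A\|=\mu/(\sqrt\beta\tau_0)$ and $\lambda_0=\varepsilon+(1-\theta)\|B\|^2$. Both blocks are one-dimensional, so $\tau_k$ and $\lambda_k$ never change. The algorithm is then the constant-parameter method with $s=\mu^2$ and $\theta'=\theta-\varepsilon/\|B\|^2$. For large $\|B\|$, case (i) or (iii) of the lemma gives an unbounded run. In the same way, case (i) shows that Theorem~\ref{thm:SV} is sharp for the rule \eqref{eq:SV1} when $\psi\le3$.
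\end{remark}

\section{Conclusion}
The golden ratio proximal ADMM converges for every $\psi>1$, and it tolerates a proximal matrix as negative as $T\succ-\frac14\sigma B^\top B$. For $\theta\in[\theta_0,1/4]$ its exact step-size threshold is $\Gamma(\psi,\theta)$. Algorithm~\ref{alg} works up to this threshold without $\|A\|$ or $\|B\|$, and its last iterate has KKT residual $o(1/\sqrt N)$. These are worst-case results, and we have not tested the algorithm numerically.

Some questions are left open.
\begin{itemize}
\item For $\theta<\theta_0$ and $\psi>\psi_0$ we have only the bounds of Theorem~\ref{thm:sharp}(c). In particular, the smallest $\theta$ from which the formula holds for all $\psi$ is only located in $[1/12,\theta_0]$.
\item We have not treated the boundary cases $\mu^2=\Gamma(\psi,\theta)$ and singular $T+\frac14\sigma B^\top B$.
\item The differences $v_k-v_{2^i}$ in the test sets are used only through \eqref{eq:Qlow}. We do not know whether a bounded number of stored iterates is enough when $T_k$ is indefinite.
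\end{itemize}

\end{document}
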